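\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\begin{document}

\title{Predicting Properties of Every Subsystem from Subexponentially Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical shadow predicts $M$ observables, chosen after the experiment, from order $\log M$ copies of a quantum state. The prefactor is small if the observables act on few qubits, or if they have small Hilbert--Schmidt norm on the entire system. In all previous constructions it is exponentially large for the fidelity of a large subsystem that is named only afterwards. We remove this exponential cost. For every $n$-qubit state, a single classical record obtained from $\exp(O(n^{2/3}\log^{4/3}n))\log M$ copies predicts any $M$ fidelities between arbitrary subsystems and arbitrary pure states. More generally, $2^{o(n)}\log M$ copies suffice for all observables whose Hilbert--Schmidt norm \emph{on their own support} is $2^{o(n)}$. For supports of size $k$ the exponent grows like $k^{2/3}$, whereas any fixed sequence of single-copy measurements needs of order $(3/2)^k/\sqrt{k}$ copies when $k\le n/2$. Our procedure uses joint measurements to select a short list of subsystems and then measures these in random Clifford bases. It rests on a sunflower-type structure theorem for the marginals of an arbitrary quantum state.
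\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

One often learns which questions to ask about an experiment only when the experiment is over. For a quantum system this is a real difficulty, because the state is gone and a complete classical description would have cost exponentially many copies. Huang, Kueng and Preskill \cite{HKP} showed that a much smaller record, the \emph{classical shadow}, can answer many such questions. Their main theorem states that order
\begin{equation}\label{eq:hkp}
\log(M)\,\max_i\|O_i\|_{\rm shadow}^2/\epsilon^2
\end{equation}
randomized measurements predict $M$ expectation values to accuracy $\epsilon$. The shadow norm depends on the measurement ensemble. Random Pauli measurements make it small for few-qubit observables, and random Clifford measurements make it small for global observables of low rank.

There is a wide gap between these two cases. Let $O$ act on a set $S$ of $k$ out of $n$ qubits, and suppose that
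\begin{equation}\label{eq:class}
\tr(O^2)\le B,\qquad\text{with the trace taken over $S$ only.}
\end{equation}
The basic example, with $B=1$, is the fidelity $\langle\phi|\rho_S|\phi\rangle$ between the marginal $\rho_S$ and a pure state. If $S$ is known in advance, Clifford measurements on $S$ solve the problem at cost $O(B)$. If it is not, the two bounds of Ref.~\cite{HKP} on the squared shadow norm become $2^kB$ and $3\cdot2^{n-k}B$. At $k=n/2$ both are exponential.

Later work has lowered the bases of these exponentials. A sharper analysis of Pauli shadows gives about $1.71^k$ for fidelities \cite{Senge}. Joint measurements on many copies improve the global bound to $(2^{n-k}B)^{2/3}$ \cite{PSW}. Shadow tomography \cite{Aaronson,BO} avoids the shadow norm, but it needs the list of observables in advance, and a list that covers all $k$-qubit pure states is doubly exponentially long. Supplementary Section~\ref{sec:related} discusses these results.

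Here we show that the exponential can be avoided. We construct a classical record that serves all subsystems at once and replaces the prefactor in Eq.~\eqref{eq:hkp} by a quantity that is subexponential in $k$. The guarantee holds for every state and every observable obeying Eq.~\eqref{eq:class}. We also prove that no choice of ensemble in Ref.~\cite{HKP}, and no change of post-processing, can achieve this.

The reason is that a state cannot have complicated, nearly pure marginals on too many overlapping subsystems. We prove that every marginal splits into a \emph{core}, taken from a subexponentially long list, and a remainder that is simple enough to be learned. Only the cores need classical shadows. Our result concerns the number of copies; the procedure is not computationally efficient.

\section{Procedure}

Let $\rho$ be an unknown $n$-qubit state. For observables obeying Eq.~\eqref{eq:class}, only the Hilbert--Schmidt distance between marginals matters. Suppose we know a set $F\subseteq S$ and a low-rank projector $P=\sum_s|z_s\rangle\langle z_s|$ on $S\setminus F$ such that $\rho_S$ is close to $P\rho_SP$ in this distance. Then
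\begin{equation}\label{eq:blocks}
\rho_S\approx\sum_{s,s'}Y_{S,s,s'}\otimes|z_s\rangle\langle z_{s'}|,
\qquad Y_{S,s,s'}=\langle z_s|\rho_S|z_{s'}\rangle .
\end{equation}
The blocks $Y_{S,s,s'}$ are operators on the core $F$, and they may be far too large to learn. However, all blocks on the same core lie close to the span of a few of them, even if they come from exponentially many subsystems. Snapshots of these representatives therefore give snapshots of all the others. This leads to a procedure with three measurement stages, none of which uses the observables.

\begin{enumerate}
\item \emph{Find the cores.} Use shadow tomography on pairs of copies to estimate $\|\rho_S-P\rho_SP\|_2^2$ for every $S$ and every $P$ in a fixed dictionary. Assign a core and a projector to each $S$, using as few cores as possible.
\item \emph{Find the representatives.} In the same way, estimate the inner products between blocks that share a core. Select a few blocks whose linear combinations approximate all the others.
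\item \emph{Take snapshots.} For each representative, measure the subsystem it came from in random Clifford bases.
\end{enumerate}

To predict $\tr(O\rho_S)$, we insert the corresponding linear combinations of snapshots into Eq.~\eqref{eq:blocks}, evaluate $O$, and take a median of means.

\section{Rigorous performance guarantees}

\begin{theorem}[informal version]\label{thm:main-informal}
Let $h=\log(B/\epsilon^2)+\log^2n$ and $\Lambda=\log(e+n/h)$. A classical record obtained from
\begin{equation*}
N=\exp\Big(O\big(k^{2/3}\Lambda^{2/3}h^{1/3}+h\big)\Big)\log M
\end{equation*}
copies of any $n$-qubit state predicts $M$ arbitrary observables to additive error $\epsilon$, provided that each acts on at most $k$ qubits and obeys Eq.~\eqref{eq:class}. Both the observables and their supports may be revealed after the measurements.
\end{theorem}

In particular, $N=2^{o(n)}\log M$ copies serve all $2^n$ subsystems whenever $B/\epsilon^2=2^{o(n)}$. For constant $B$ and $\epsilon$, the prefactor is $2^{o(k)}$ as soon as $k\gg\log^4n$. Supplementary Section~\ref{sec:framework} contains the precise statement and its proof. The main ingredient is the following property of quantum states.

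\begin{theorem}[informal version]\label{thm:structure-informal}
Every $n$-qubit state $\rho$ has a list of $\exp(\tilde O(n^{2/3}))$ cores with the following property. Each subsystem $S$ contains a core $F$ such that $\rho_S\approx P\rho_SP$ in Hilbert--Schmidt norm, where $P$ is a projector on $S\setminus F$ whose rank and description length are $\exp(\tilde O(n^{2/3}))$.
\end{theorem}

The exact case gives some intuition. If two marginals are pure, so is the marginal on their intersection. Many crossing pure marginals therefore cut the state into small factors, which are easy to describe. We need an analogue for marginals that merely have one eigenvalue that is not exponentially small. This is established in Supplementary Section~\ref{sec:structure}.

\section{Illustrative example applications}

\paragraph{Subsystem fidelities.}
Suppose that some qubits of a device turn out to be faulty, and we want to know how well the remaining ones match a pure target state. Theorem~\ref{thm:main-informal} answers this for any set of qubits and any target, to inverse polynomial accuracy, from a record of $\exp(O(n^{2/3}\log^{4/3}n))$ copies taken beforehand.

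\paragraph{Comparison with a model on all subsystems.}
Let $\sigma$ be a model state, pure or mixed, that is proposed after the experiment. Each marginal $\sigma_S$ obeys Eq.~\eqref{eq:class} with $B=1$. Taking $M=2^n$, we obtain all overlaps $\tr(\sigma_S\rho_S)$. The first stage already supplies all purities $\tr(\rho_S^2)$, so the record yields $\|\rho_S-\sigma_S\|_2$ for every $S$.

\paragraph{Code spaces and witnesses.}
A projector onto a code with $\ell$ logical qubits has $B=2^\ell$. Hence $2^{o(n)}$ copies predict the weight of any subsystem in any code with $\ell=o(n)$. The same bound applies to fidelity-based entanglement witnesses on arbitrary subsets of qubits.

\paragraph{Observables of full rank (non-example).}
A Pauli string on $k$ qubits has $B=2^k$. For such observables Theorem~\ref{thm:main-informal} does not improve on Pauli shadows. One can of course keep both records.

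\section{Information-theoretic lower bound}

Our procedure is considerably more demanding than a randomized measurement. One might hope that a well-chosen ensemble, somewhere between local and global Clifford circuits, would do as well. This is impossible.

\begin{theorem}[informal version]\label{thm:lower-informal}
Let $k\le n/2$. If single-copy measurements, chosen in advance, allow one to predict an arbitrary fidelity on an arbitrary set of $k$ qubits to error $\epsilon$, then they use $\Omega\big((3/2)^k/(\sqrt{k}\,\epsilon^2)\big)$ copies.
\end{theorem}

The measurements here may entangle all $n$ qubits of a copy, and the post-processing is unrestricted. Thus Theorem~\ref{thm:main-informal} is exponentially better, for this task, than every instance of Eq.~\eqref{eq:hkp}. The proof is in Supplementary Section~\ref{sec:lower}.

\section{Outlook}

Not knowing the support of a low-rank observable costs much less than the existing bounds suggest. We do not know the optimal overhead, and we have no superpolynomial lower bound for general measurements. Could it be polynomial? Are joint measurements necessary, or would adaptive single-copy measurements suffice? Can the cores be found efficiently for physically relevant states? It is also open whether joint measurements can beat the single-copy barrier $3^k$ of Ref.~\cite{HKP} for arbitrary bounded $k$-local observables when $n$ is a large polynomial in $k$.

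\vspace{2em}
\begin{center}\textbf{\Large Supplementary information}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{equation}{0}
\setcounter{secnumdepth}{3}

\section{General framework for constructing shadows of all subsystems}\label{sec:framework}

\subsection{Detailed statement}

We assume $n\ge3$ and $1\le k\le n$, and write $\mathcal S$ for the family of nonempty subsets of $[n]$ with at most $k$ elements. Logarithms are natural and all constants in $O(\cdot)$ are absolute. An operator on a subsystem acts on larger systems by tensoring with the identity, but its rank, trace and Hilbert--Schmidt norm $\|\cdot\|_2$ refer to the stated subsystem. The empty subsystem has Hilbert space $\mathbb C$. For a vector $w$, we write $w_A$ for the partial trace of $|w\rangle\langle w|$ onto $A$.

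Fix $B\ge1$ and $\epsilon\in(0,1)$, and put
\begin{equation}\label{eq:params}
h=\log(B/\epsilon^2)+\log^2n,\qquad \Lambda=\log(e+n/h),\qquad \tau=1/\lceil100B/\epsilon^2\rceil .
\end{equation}
Note that $h\ge1$, $1\le\Lambda\le2h$ and $\log(n/\tau)=O(h)$.

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:main-informal}]\label{thm:main}
Let $M\ge1$ and $\delta\in(0,1)$. There are a measurement on
\begin{equation}
N\le\exp\Big(O\big((k^2\Lambda^2h)^{1/3}+h\big)\Big)\log(2M/\delta)
\end{equation}
copies, depending only on $n,k,B,\epsilon,M,\delta$, and a rule that maps its classical outcome and a pair $(S,O)$ to a number $\hat o(S,O)$, with the following property. For every $n$-qubit state $\rho$, all $S_1,\dots,S_M\in\mathcal S$ and all Hermitian $O_i$ on $S_i$ with $\|O_i\|_2^2\le B$,
\begin{equation}
\big|\hat o(S_i,O_i)-\tr(O_i\rho_{S_i})\big|\le\epsilon\qquad\text{for all }1\le i\le M
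\end{equation}
with probability at least $1-\delta$.
\end{theorem}

We use two published results.

\begin{fact}[Clifford snapshots and median of means \cite{HKP}]\label{fact:hkp}
A random Clifford measurement on one copy of a multi-qubit state $\sigma$ yields a Hermitian matrix $\hat\sigma$ with $\E\hat\sigma=\sigma$ and $\mathrm{Var}[\tr(O\hat\sigma)]\le3\|O\|_2^2$ for every Hermitian $O$. For a real random variable with variance at most $v$, the median of $K$ independent sample means, each of at least $34v/\xi^2$ samples, is within $\xi$ of the expectation with probability at least $1-2e^{-K/2}$.
\end{fact}

\begin{fact}[Shadow tomography \cite{Aaronson,BO}]\label{fact:st}
Given $m$ matrices $W_i$ on $\mathbb C^d$ with $\|W_i\|_\infty\le1$, a joint measurement on $\mathrm{poly}(\log m,\log d,1/\xi)\log(2/\delta)$ copies of an unknown state $\sigma$ estimates all $\tr(W_i\sigma)$ to error $\xi$ with probability at least $1-\delta$.
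\end{fact}

The references state Fact~\ref{fact:st} for $0\preceq W_i\preceq\Id$. The form above follows by shifting and rescaling the Hermitian and anti-Hermitian parts, and by taking medians over repetitions. We apply it to $\sigma=\rho\otimes\rho$.

\subsection{Cores and representatives}

The first stage relies on the following theorem, which is proved in Supplementary Section~\ref{sec:structure}.

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:structure-informal}]\label{thm:structure}
Let $1\le q\le n$ be an integer. There are a number $D=e^{O(qh)}$ and, for each $A\subseteq[n]$, a finite dictionary $\mathcal D(A)$ of projectors on $A$ of rank at most $D/\tau$, including the zero projector, with
\begin{equation}
\log|\mathcal D(A)|\le e^{O(q^2h)},
\end{equation}
such that the following holds. Every $n$-qubit state $\rho$ has a family $\mathcal F$ of at most $e^{O(k\Lambda/q)}$ subsets of $[n]$ such that, for each $S\in\mathcal S$, there are $F\in\mathcal F$ with $F\subseteq S$ and $P\in\mathcal D(S\setminus F)$ obeying
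\begin{equation}
\|\rho_S-P\rho_SP\|_2^2\le4\tau .
\end{equation}
\end{theorem}

The dictionaries do not depend on $\rho$. The second stage relies on the next statement, whose bound does not depend on the dimension or on the number of blocks.

\begin{proposition}\label{prop:rep}
Fix $F\subseteq[n]$ and $\mu\in(0,1)$. Let $\{Y_\alpha\}$ be a finite family of operators on $F$, each of the form $\langle z|\rho_S|z'\rangle$ for some $S\supseteq F$ and unit vectors $z,z'$ on $S\setminus F$. There are a set $I$ of at most $J=7000\mu^{-10}$ indices and complex coefficients $\gamma_{\alpha i}$ such that
\begin{equation}
\Big\|Y_\alpha-\sum_{i\in I}\gamma_{\alpha i}Y_i\Big\|_2\le\mu
\quad\text{and}\quad\sum_{i\in I}|\gamma_{\alpha i}|^2\le1\qquad\text{for every }\alpha.
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be the spectral projector of $\rho_F$ for eigenvalues at least $\mu^2/4$. Since $\langle z|\rho_S|z\rangle\preceq\rho_F$, each $Y=\langle z|\rho_S|z'\rangle$ obeys $\|Y\|_2\le1$ and
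\begin{equation}
\|(\Id-E)Y\|_2\le\big\|(\Id-E)\langle z|\rho_S^{1/2}\big\|_\infty\,\big\|\rho_S^{1/2}|z'\rangle\big\|_2\le\mu/2 .
\end{equation}
The same bound holds for $Y(\Id-E)$. So every $Y_\alpha$ has squared distance at most $\mu^2/2$ from the operator subspace $\mathcal E=\{EXE\}$, whose dimension is at most $16\mu^{-4}$.

Regard operators as vectors with inner product $(X|Y)=\tr(X^\dagger Y)$. Having selected $Y_1,\dots,Y_j$ from the family, put $\Sigma_j=\mu^2\,\mathrm{id}+\sum_{i\le j}|Y_i)(Y_i|$. As long as some member has $(Y|\Sigma_j^{-1}|Y)>1$, select it next. Each selection at least doubles the determinant. On the other hand, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. We apply this to $\mathcal E$ and $\mathcal E^\perp$, bounding the first block by its largest eigenvalue and the second by $\det(\mathrm{id}+H)\le e^{\tr H}$:
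\begin{equation}
2^j\le\det(\Sigma_j/\mu^2)\le(1+j/\mu^2)^{16\mu^{-4}}\,e^{j/2}.
\end{equation}
With $\log(1+x)\le\sqrt x$, this gives $(\log2-\tfrac12)\sqrt j\le16\mu^{-5}$, so the selection stops with $j\le J$.

Now take any member $Y$ and put $X=\Sigma_j^{-1}Y$. Then
\begin{equation}
Y=\mu^2X+\sum_i(Y_i|X)\,Y_i,\qquad \mu^2\|X\|_2^2+\sum_i|(Y_i|X)|^2=(Y|\Sigma_j^{-1}|Y)\le1 .
\end{equation}
The coefficients $(Y_i|X)$ have both required properties.
\end{proof}

\subsection{Data acquisition and prediction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:structure} with $q=\lceil(k\Lambda/h)^{1/3}\rceil$. This is admissible because $q\le\lceil(2n)^{1/3}\rceil\le n$. Each stage uses fresh copies. We allow failure probability $\delta/4$ in each of the first two stages, and abort if a search described there has no solution.

\emph{Stage 1.} For $S\in\mathcal S$, $F\subseteq S$ and $P\in\mathcal D(S\setminus F)$, we have
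\begin{equation}\label{eq:test}
\|\rho_S-P\rho_SP\|_2^2=\tr\big[\SWAP_S\,(\Id-P\otimes P)\,(\rho\otimes\rho)\big],
\end{equation}
and the two-copy observable has operator norm at most one. Estimate all these numbers to error $\tau$ using Fact~\ref{fact:st}. The logarithm of their number is $e^{O(q^2h)}$, so this takes $e^{O(q^2h)}\log(2/\delta)$ copies.

Search for an assignment $S\mapsto(F_S,P_S)$ whose estimates are all at most $5\tau$, and whose number of distinct sets $F_S$ is within the bound of Theorem~\ref{thm:structure}. If the estimates are accurate, such an assignment exists, and any such assignment obeys
\begin{equation}\label{eq:stage1}
\|\rho_S-P_S\rho_SP_S\|_2^2\le6\tau\qquad\text{for all }S\in\mathcal S .
\end{equation}

\emph{Stage 2.} Choose an orthonormal basis $z_{S,1},\dots,z_{S,m_S}$ of the range of $P_S$, where $m_S\le D/\tau$. Let $V_{S,s}=\Id_{F_S}\otimes|z_{S,s}\rangle$. These are isometries from $F_S$ to $S$ with orthogonal ranges, and
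\begin{equation}
P_S\rho_SP_S=\sum_{s,s'}V_{S,s}\,Y_{S,s,s'}\,V_{S,s'}^\dagger,\qquad Y_{S,s,s'}=V_{S,s}^\dagger\,\rho_S\,V_{S,s'} .
\end{equation}
If $F_S=F_{S'}=F$, then
\begin{equation}
\tr\big(Y_{S,s,s'}^\dagger Y_{S',t,t'}\big)=\tr\big[W(\rho_S\otimes\rho_{S'})\big],\qquad
W=(V_{S,s}\otimes V_{S',t'})\,\SWAP_F\,(V_{S,s'}\otimes V_{S',t})^\dagger,
\end{equation}
with $\|W\|_\infty\le1$. Put $\mu=\tau^{3/2}/D$ and $J=7000\mu^{-10}$, and estimate all these inner products to error $\mu^2/(4J)$. There are at most $4^n(D/\tau)^4$ of them, so this takes $e^{O(qh)}\log(2/\delta)$ copies.

Consider a residual $Y_\alpha-\sum_{i\in I}\gamma_{\alpha i}Y_i$ with $|I|\le J$ and $\sum_i|\gamma_{\alpha i}|^2\le1$. Its squared norm is a quadratic form in the inner products, with a coefficient vector of $\ell_1$ norm at most $1+\sqrt J\le2\sqrt J$. Inserting the estimates and taking the real part therefore gives this squared norm to error $\mu^2$. For each core $F$, search for such a set $I_F$ and such coefficients with all estimated squared residuals at most $2\mu^2$. If the estimates are accurate, Proposition~\ref{prop:rep} ensures a solution, and any solution has true squared residuals at most $3\mu^2$.

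Define
\begin{equation}\label{eq:tilde}
\tilde\rho_S=\sum_{s,s'}V_{S,s}\Big(\sum_{i\in I_{F_S}}\gamma_{(S,s,s'),i}\,Y_i\Big)V_{S,s'}^\dagger .
\end{equation}
The $m_S^2$ blocks are mutually orthogonal. Together with Eq.~\eqref{eq:stage1}, this gives
\begin{equation}\label{eq:bias}
\|\rho_S-\tilde\rho_S\|_2\le\sqrt{6\tau}+\sqrt3\,\mu\,m_S\le5\sqrt\tau\le\frac{\epsilon}{2\sqrt B}.
\end{equation}

\emph{Stage 3.} One round consists of the following. For every core $F$ and every $i=(S',t,t')\in I_F$, take a Clifford snapshot $\hat\sigma_i$ of subsystem $S'$ on a fresh copy, and put $\hat Y_i=V_{S',t}^\dagger\,\hat\sigma_i\,V_{S',t'}$. Let $\hat\rho_S$ be given by Eq.~\eqref{eq:tilde} with $\hat Y_i$ in place of $Y_i$. Conditional on the first two stages, $\E\hat\rho_S=\tilde\rho_S$ for every $S\in\mathcal S$.

Let $O$ be Hermitian on $S$ with $\|O\|_2^2\le B$. Then $\tr(O\hat\rho_S)=\sum_{i\in I_{F_S}}\tr(X_i\hat\sigma_i)$, where for $i=(S',t,t')$
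\begin{equation}
X_i=V_{S',t'}\Big(\sum_{s,s'}\gamma_{(S,s,s'),i}\,V_{S,s'}^\dagger\,O\,V_{S,s}\Big)V_{S',t}^\dagger .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
\sum_i\|X_i\|_2^2\le\Big(\sum_{s,s'}\sum_i|\gamma_{(S,s,s'),i}|^2\Big)\sum_{s,s'}\|V_{S,s'}^\dagger OV_{S,s}\|_2^2\le m_S^2B .
\end{equation}
The snapshots are independent, and passing to Hermitian parts does not increase these norms. By Fact~\ref{fact:hkp}, the variance of $\mathrm{Re}\tr(O\hat\rho_S)$ is at most $3B(D/\tau)^2$. By Eq.~\eqref{eq:bias}, its expectation is within $\epsilon/2$ of $\tr(O\rho_S)$.

Perform $\lceil2\log(4M/\delta)\rceil$ batches of $\lceil408B(D/\tau)^2/\epsilon^2\rceil$ rounds, and let $\hat o(S,O)$ be the median of the batch means of $\mathrm{Re}\tr(O\hat\rho_S)$. By Fact~\ref{fact:hkp} and a union bound, all $M$ medians are within $\epsilon/2$ of the respective expectations, except with probability $\delta/2$. This proves the accuracy claim.

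A round uses at most $e^{O(k\Lambda/q)}J$ copies. The three stages together therefore use
\begin{equation}
N\le\exp\big(O(k\Lambda/q+q^2h)\big)\log(2M/\delta)
\end{equation}
copies. Our choice of $q$ gives $k\Lambda/q\le(k^2\Lambda^2h)^{1/3}$ and $q^2h\le2(k^2\Lambda^2h)^{1/3}+2h$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Single-copy classical shadows.}
The bound $2^k\|O\|_2^2$ for Pauli shadows appears within the proof of the bound $4^k\|O\|_\infty^2$ in Ref.~\cite{HKP}. For fidelities, Ref.~\cite{ADLY} obtains a number of Pauli measurements that is sublinear in the dimension, and Ref.~\cite{Senge} reports $O(2^{0.7716k}/\epsilon^2)$ for Pauli shadows. Shallow circuits and locally entangled bases interpolate between the Pauli and Clifford ensembles \cite{Bertoni,Ippoliti,SHH}. Theorem~\ref{thm:lower-informal} applies to all such ensembles.

\paragraph{Classical shadows from joint measurements.}
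Grier, Pashayan and Schaeffer \cite{GPS} showed that joint measurements help for pure states, and Grier, Liu and Mahajan \cite{GLM} treated states of low rank. For arbitrary states, Pelecanos, Spilecki and Wright \cite{PSW} need $O\big((B_n^{2/3}\epsilon^{-4/3}+\epsilon^{-2})\log M\big)$ copies for bounded observables whose squared Hilbert--Schmidt norm on all $n$ qubits is $B_n$. This is nearly optimal as a function of $B_n$ \cite{Svetlichnyy}. Their measurement model is the same as ours, but our observables have $B_n=2^{n-k}B$.

\paragraph{Shadow tomography.}
When the observables are given before the measurement, polylogarithmically many copies suffice \cite{Aaronson,BO}, even without any dependence on the dimension \cite{JHL,GPSTW}. Applied to a net of all $k$-qubit fidelities, these bounds are exponential in $k$. We use shadow tomography as a subroutine on a much smaller list that does not depend on the targets. The idea of first locating structure with two-copy observables, and then tailoring later measurements to it, comes from algorithms for Pauli observables \cite{HKP21,KGKB,CGY}.

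\paragraph{Typical targets.}
For most pure target states, single-qubit measurements allow efficient certification \cite{HPS}, and Cao and Bai \cite{CaoBai} determine how its cost depends on the tolerance. These results exclude exceptional targets. Theorem~\ref{thm:main} holds for all of them.

\paragraph{Proof techniques.}
Lemma~\ref{lem:sunflower} adapts the dichotomy behind the sunflower lemma: a set family either has a popular subset or is spread \cite{ER,ALWZ}. Repeated removal of popular subsets is as in spread approximations \cite{KZ}, and our count of cores by short records resembles the fingerprints of the container method \cite{BMS,ST}. Merging and trimming candidate subspaces follows the viable sets of Refs.~\cite{LVV,ALVV}. Proposition~\ref{prop:rep} uses the determinant argument known from linear bandits \cite{APS}. The lower bound follows the usual $\chi^2$ approach to single-copy measurements \cite{HKP,CCHL}, combined with the standard relation between subsystem purities and Pauli weights.

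\section{Proof of the structure theorem}\label{sec:structure}

\paragraph*{Proof idea.}
Call a subset $A\subseteq S$ tame if the dominant eigenvectors of $\rho_S$ nearly lie in a low-dimensional subspace on $A$. We first show that when $A$ is not tame, $S$ contains one of a few predetermined further sets. Failure of tameness thus lets us describe more of $S$ at little cost. We take the core to be a largest subset of $S$ with such a cheap description. Every set of qubits outside the core can then be enlarged to a tame one by a bounded factor. A recursion over these enlargements produces the projector.

We use the following parameters, where $\Gamma_j=\sum_{i\le j}\binom ni$:
\begin{gather}
t_\star=\lceil\log_2n\rceil,\qquad \zeta=\sqrt\tau\,(16n)^{-t_\star},\qquad \eta=\tau\zeta^2/4,\nonumber\\
c=\lceil h/\Lambda\rceil,\qquad b=qc,\qquad r=4(q+1),\qquad R=2^{b+4}\,\Gamma_b^2\,\eta^{-2},\qquad D=2^rR^2 .
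\end{gather}
The number $1/\eta$ is an integer, and $\log(1/\eta)=O(h)$. For $j\ge h/\Lambda$ we have $1+n/j\le\Lambda e^\Lambda$, so $\log\Gamma_j\le j(1+\log(1+n/j))\le2j\Lambda$. Since $c\Lambda\le3h$, it follows that
\begin{equation}\label{eq:sizes}
\Gamma_c=e^{O(h)},\qquad D=e^{O(qh)},\qquad D^{r+1}\zeta^{-2}=e^{O(q^2h)},\qquad r^{t_\star}=e^{O(h)} .
\end{equation}

\subsection{A sunflower lemma for marginals}

\begin{lemma}\label{lem:hs}
Let $X_1,\dots,X_j$ be operators on possibly overlapping subsystems of a finite-dimensional multipartite system. As an operator on the union of these subsystems, their product obeys $\|X_1\cdots X_j\|_2\le\prod_i\|X_i\|_2$.
\end{lemma}

\begin{proof}
By induction it suffices to treat two operators $X,Y$. Let $u$ index the part belonging only to $X$, $v$ the overlap, and $w$ the part belonging only to $Y$. The product has entries $\sum_{v''}X_{uv,u'v''}Y_{v''w,v'w'}$. Apply Cauchy--Schwarz to this sum and then sum over all entries.
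\end{proof}

Fix the state $\rho$. For $A\subseteq[n]$, let $\Pi_A$ be the spectral projector of $\rho_A$ for eigenvalues at least $1/R$. Its rank is at most $R$.

\begin{definition}
A set $A\subseteq S$ is \emph{tame for $S$} if $\|(\Id-\Pi_A)\rho_S(\Id-\Pi_A)\|_\infty\le\eta$.
\end{definition}

\begin{lemma}\label{lem:sunflower}
For every $A\subseteq[n]$ there is a list $\mathcal L(A)$ of at most $n\eta^{-2}$ subsets of $[n]\setminus A$, each of size $b$, with the following property. If $S\supseteq A$ and $A$ is not tame for $S$, then $S$ contains a member of $\mathcal L(A)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be any nonempty family of supersets of $A$ for which $A$ is not tame. We claim that some $b$-element subset of $[n]\setminus A$ is contained in at least an $\eta^2$ fraction of the members of $\mathcal B$. The lemma follows by starting with all such supersets and repeatedly adding a popular subset to the list and discarding the sets that contain it. After $n\eta^{-2}$ steps, at most $2^ne^{-n}<1$ sets remain.

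Suppose the claim fails. Purify $\rho$ with a reference system, and let $w$ be the result of applying $\Id-\Pi_A$ to the purification. Then
\begin{equation}
\|w\|\le1,\qquad\|w_A\|_\infty\le1/R,\qquad\|w_S\|_\infty>\eta\quad\text{for }S\in\mathcal B .
\end{equation}
Write $\bar S$ for the complement of $S$, including the reference system. The marginals $w_S$ and $w_{\bar S}$ have the same nonzero eigenvalues, so there is a rank-one projector $T_S$ on $\bar S$ with $\langle w|T_S|w\rangle>\eta$.

Let $j$ be the least positive integer with $\eta^j\le1/(2\Gamma_b)$, so that $\eta^j>\eta/(2\Gamma_b)$. Draw $S_1,\dots,S_j$ independently and uniformly from $\mathcal B$. Since $\E T_S$ is positive semidefinite and $\|w\|\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,\langle w|T_{S_1}\cdots T_{S_j}|w\rangle=\langle w|(\E T_S)^j|w\rangle\ge\eta^j .
\end{equation}

We now bound the left side from above. Write $S_1\cap\dots\cap S_j=A\cup E$ with $E$ disjoint from $A$, and let $U=\bar S_1\cup\dots\cup\bar S_j$ be the complement of this set. By Lemma~\ref{lem:hs}, the product $T_{S_1}\cdots T_{S_j}$ has Hilbert--Schmidt norm at most one on $U$. Hence
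\begin{equation}
|\langle w|T_{S_1}\cdots T_{S_j}|w\rangle|\le\|w_U\|_2=\|w_{A\cup E}\|_2\le\|w_{A\cup E}\|_\infty^{1/2}\le\big(2^{|E|}/R\big)^{1/2}.
\end{equation}
For the last step, note that the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, and that each of the $2^{|E|}$ diagonal blocks is dominated by $w_A$.

The matrix element also has modulus at most one. Since the claim fails, a union bound over $b$-element sets gives $\Pr[|E|\ge b]\le\Gamma_b\eta^{2j}\le\eta^j/2$. Comparing with Eq.~\eqref{eq:jensen}, we obtain $\eta^j/2\le(2^b/R)^{1/2}$. This implies
\begin{equation}
R\le2^{b+2}\eta^{-2j}<2^{b+4}\,\Gamma_b^2\,\eta^{-2},
\end{equation}
contradicting the definition of $R$.
\end{proof}

\subsection{Construction of the cores}

Fix the lists of Lemma~\ref{lem:sunflower}. Starting from the empty set, we build subsets of $[n]$ by two kinds of moves. A \emph{free move} adds any set of at most $c$ qubits. A \emph{list move} adds a member of $\mathcal L(A)$, where $A$ is the current set.

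\begin{definition}
A \emph{core} is a set of at most $k$ qubits that can be built with at least as many list moves as free moves. The family of all cores is $\mathcal F$.
\end{definition}

The empty set is a core. Each list move adds $b$ new qubits, so a core is built in at most $2k/b$ moves. Therefore
\begin{equation}\label{eq:count}
|\mathcal F|\le\big(1+\Gamma_c+n\eta^{-2}\big)^{2k/b}=e^{O(hk/b)}=e^{O(k\Lambda/q)} .
\end{equation}

\begin{lemma}\label{lem:closure}
Let $S\in\mathcal S$, and let $F$ be a core of largest size contained in $S$. For every $C\subseteq S\setminus F$ there is a set $A$ with
\begin{equation}
C\subseteq A\subseteq S\setminus F,\qquad|A|\le(q+1)|C|,
\end{equation}
such that $F\cup A$ is tame for $S$. In particular, $F$ is tame for $S$.
\end{lemma}

\begin{proof}
If $F$ were not tame, Lemma~\ref{lem:sunflower} would provide a list move inside $S$, and hence a larger core. This settles the case $C=\emptyset$.

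Otherwise, extend a sequence of moves that certifies $F$ as a core by $g=\lceil|C|/c\rceil$ free moves that add $C$. Then make list moves inside $S$ for as long as the current set is not tame for $S$. If $g$ such moves were made, we would obtain a core inside $S$ that is larger than $F$. So a tame set is reached after at most $g-1\le|C|/c$ list moves. These add at most $q|C|$ qubits.
\end{proof}

\subsection{From low Schmidt rank to a short description}

We define finite families $\mathcal P_t(A)$ of projectors on $A$ of rank at most $D$, without reference to any state. Let $\mathcal P_0(A)=\{\Id_A\}$ if $|A|\le r$, and let it be empty otherwise.

Given the families at level $t$, consider any sets $A_1,\dots,A_r\subseteq[n]$ whose union $U$ contains $A$, and any $P_a\in\mathcal P_t(A_a)$. Put
\begin{equation}\label{eq:merge}
Z=P_1\cdots P_r,\qquad G=\tr_{U\setminus A}(ZZ^\dagger),
\end{equation}
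and let $Q$ be the spectral projector of $G$ for eigenvalues at least $\zeta^2/D$. Lemma~\ref{lem:hs} gives $\tr G\le D^r$, so $Q$ has rank at most $m=D^{r+1}\zeta^{-2}$. Among the projectors of rank at most $D$ whose range lies in that of $Q$, fix a $\zeta$-net in operator norm. These projectors lie in the unit ball of a real normed space of dimension at most $m^2$, so the net can be chosen with at most $(3/\zeta)^{m^2}$ members. Let $\mathcal P_{t+1}(A)$ be the union of $\mathcal P_t(A)$ and all these nets.

With $p_t=\max_A|\mathcal P_t(A)|$, we have $p_0=1$ and $p_{t+1}\le2(2^np_t)^r(3/\zeta)^{m^2}$. By Eq.~\eqref{eq:sizes},
\begin{equation}\label{eq:entropy}
\log p_{t_\star}\le r^{t_\star}\big(1+rn+m^2\log(3/\zeta)\big)=e^{O(q^2h)} .
\end{equation}

\begin{lemma}\label{lem:describe}
Let $\phi$ be a unit vector on $S$, and let $F\subseteq S$. Call a set $A\subseteq S\setminus F$ \emph{thin} if $\phi$ is within distance $\zeta$ of a vector with Schmidt rank at most $D$ between $A$ and $S\setminus A$. Suppose that each $C\subseteq S\setminus F$ is contained in a thin set of size at most $(q+1)|C|$. Then some $P\in\mathcal P_{t_\star}(S\setminus F)$ obeys $\|\phi-P\phi\|\le\sqrt\tau$.
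\end{lemma}

\begin{proof}
Let $e_0=0$ and $e_{t+1}=2re_t+3\zeta$. We show by induction on $t$ that every thin set $A$ with $|A|\le2^tr$ has a projector $P\in\mathcal P_t(A)$ with $\|\phi-P\phi\|\le e_t$. If $|A|\le r$, the identity works.

So let $A$ be thin with $r<|A|\le2^{t+1}r$. Split it into $r$ parts of size at most $2|A|/r$, and enlarge each part to a thin set $A_a$. Since $r=4(q+1)$, we have $|A_a|\le|A|/2$. Take projectors $P_a\in\mathcal P_t(A_a)$ from the induction hypothesis, and form $U,Z,G,Q$ as in Eq.~\eqref{eq:merge}.

The vector $w=Z\phi$ obeys $\|w-\phi\|\le re_t$, by telescoping. Moreover $w_U=Z\phi_UZ^\dagger\preceq ZZ^\dagger$, and hence $w_A\preceq G$.

Let $w'$ consist of the $D$ largest terms of the Schmidt decomposition of $w$ between $A$ and $S\setminus A$. This is a closest vector to $w$ of Schmidt rank at most $D$. Because $A$ is thin, $\|w-w'\|\le re_t+\zeta$. Also $w'_A\preceq w_A\preceq G$. The operator $(\Id-Q)w'_A(\Id-Q)$ thus has rank at most $D$ and norm at most $\zeta^2/D$, which gives $\|w'-Qw'\|\le\zeta$. Altogether,
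\begin{equation}
\|\phi-Qw'\|\le2re_t+2\zeta .
\end{equation}

Let $P'$ be the support projector of $(Qw')_A$. It has rank at most $D$, and its range lies in that of $Q$. Since $P'$ fixes $Qw'$, we have $\|\phi-P'\phi\|\le\|\phi-Qw'\|$. Replacing $P'$ by a nearest member of the net adds at most $\zeta$, and this completes the induction.

Taking $C=S\setminus F$ shows that $S\setminus F$ is itself thin. Its size is at most $2^{t_\star}$, and $e_{t_\star}\le(2r)^{t_\star}\zeta\le(16n)^{t_\star}\zeta=\sqrt\tau$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\mathcal D(A)$ consist of the projectors onto sums of the ranges of at most $1/\tau$ members of $\mathcal P_{t_\star}(A)$, the empty sum included. These have rank at most $D/\tau$, and Eq.~\eqref{eq:entropy} bounds their number as required. The family of cores has the required size by Eq.~\eqref{eq:count}.

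Fix $S\in\mathcal S$, and choose $F$ as in Lemma~\ref{lem:closure}. Take a spectral decomposition $\rho_S=\sum_i\lambda_i|\phi_i\rangle\langle\phi_i|$, and consider an eigenvector $\phi=\phi_i$ with $\lambda_i\ge\tau$. If $A'$ is tame for $S$, then $\tau|\phi\rangle\langle\phi|\preceq\rho_S$ implies
\begin{equation}
\|\phi-\Pi_{A'}\phi\|\le\sqrt{\eta/\tau}=\zeta/2 .
\end{equation}
Suppose that $A\subseteq S\setminus F$ and that $F\cup A$ is tame. Since $F$ is tame too, $\phi$ is within $\zeta$ of $\Pi_F\Pi_{F\cup A}\phi$. On $F\cup A$, the range of $\Pi_F\Pi_{F\cup A}$ is spanned by at most $R$ vectors, each of Schmidt rank at most $R$ between $F$ and $A$. The marginal of $\Pi_F\Pi_{F\cup A}\phi$ on $A$ therefore has rank at most $R^2\le D$, so $A$ is thin for $\phi$.

Lemma~\ref{lem:closure} now verifies the hypothesis of Lemma~\ref{lem:describe} for each of the at most $1/\tau$ eigenvectors with $\lambda_i\ge\tau$. Let $P\in\mathcal D(S\setminus F)$ project onto the sum of the ranges of the resulting projectors. Then
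\begin{equation}
\|\rho_S-P\rho_SP\|_2^2\le2\|(\Id-P)\rho_S\|_2^2
=2\sum_i\lambda_i^2\,\|\phi_i-P\phi_i\|^2
\le2\tau\sum_{\lambda_i\ge\tau}\lambda_i^2+2\sum_{\lambda_i<\tau}\lambda_i^2\le4\tau .
\end{equation}
\end{proof}

\section{Information-theoretic lower bound for fixed single-copy measurements}\label{sec:lower}

\subsection{Detailed statement and proof idea}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:lower-informal}]\label{thm:lower}
Let $1\le k\le n/2$ and $0<\epsilon\le1/6$. Consider $N$ single-copy POVMs on $n$ qubits, chosen in advance and possibly at random. Suppose that, for every state $\rho$, every set $S$ of $k$ qubits and every unit vector $\phi$ on $S$, the outcomes allow one to estimate $\langle\phi|\rho_S|\phi\rangle$ to error $\epsilon$ with probability at least $2/3$. Then
\begin{equation}
N\ge\frac{(3/2)^k}{460\sqrt k\,\epsilon^2}.
\end{equation}
\end{theorem}

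\paragraph*{Proof idea.}
We encode a bit in the phase of a GHZ state that sits on a random subsystem in a random local basis. Only Pauli strings that cover this subsystem detect the phase. No measurement vector has much weight on such strings for many subsystems at once.

\subsection{Information-theoretic analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a unit vector $u$, let $a_T(u)$ be the sum of $\langle u|W|u\rangle^2$ over all Pauli strings $W$ with support exactly $T$. Then $\tr(u_A^2)=2^{-|A|}\sum_{T\subseteq A}a_T(u)\le1$. Average over a random set $A$ that contains each qubit independently with probability $2k/n$, and keep only the terms with $|T|=k$. This gives
\begin{equation}
(k/n)^k(1-k/n)^{n-k}\sum_{|T|=k}a_T(u)\le1 .
\end{equation}
We have $\binom nk(k/n)^k(1-k/n)^{n-k}\ge1/\sqrt{8k}$ \cite[Lemma~17.5.1]{CT}. Hence, for a uniformly random set $S$ of size $k$,
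\begin{equation}\label{eq:sector}
\E_S\,a_S(u)\le\sqrt{8k}.
\end{equation}

Apply independent uniformly random single-qubit Clifford gates to $(|0^k\rangle\pm|1^k\rangle)/\sqrt2$ on $S$, using the same gates for both signs. Let $g_\pm$ be the resulting projectors, put $\Delta=g_+-g_-$, and define the states
\begin{equation}
\rho_\pm=\frac{\Id}{2^{n+1}}+\Big(\frac{g_++g_-}4\pm\frac{3\epsilon}2\Delta\Big)\otimes\frac{\Id}{2^{n-k}} .
\end{equation}
Their fidelities with $g_+$ on $S$ differ by $3\epsilon$. So the two distributions of measurement records have total variation distance at least $1/3$, and by Pinsker's inequality their relative entropy is at least $2/9$. This holds for every choice of $S$ and of the gates.

Before the rotation, $2^k\Delta=(X+iY)^{\otimes k}+(X-iY)^{\otimes k}$, where $X,Y$ are Pauli matrices. This is a sum of $2^{k-1}$ Pauli strings of full support with coefficients $\pm2$. The random gates send each string to a uniformly random signed string of full support. Cross terms between distinct strings average to zero, because the distribution of the gates is invariant under multiplication by Pauli gates. With Eq.~\eqref{eq:sector}, we find
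\begin{equation}\label{eq:moment}
\E\,\langle u|2^k\Delta|u\rangle^2=2^{k+1}3^{-k}\,\E_S\,a_S(u)\le2\sqrt{8k}\,(2/3)^k .
\end{equation}

We may refine each POVM to rank-one elements $2^n\omega_u|u\rangle\langle u|$ with $\sum_u\omega_u=1$, reading sums as integrals if the outcomes are continuous. The outcome probabilities obey $p_-(u)\ge\omega_u/2$ and $p_+(u)-p_-(u)=3\epsilon\,\omega_u\langle u|2^k\Delta|u\rangle$. Relative entropy is at most the $\chi^2$ divergence, so Eq.~\eqref{eq:moment} shows that each measurement contributes on average at most
\begin{equation}
18\epsilon^2\sum_u\omega_u\,\E\,\langle u|2^k\Delta|u\rangle^2\le36\sqrt{8k}\,\epsilon^2(2/3)^k .
\end{equation}
These contributions add, since the POVMs are chosen independently of the state and of the outcomes. Thus $36\sqrt{8k}\,\epsilon^2(2/3)^kN\ge2/9$, which implies the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. 16, 1050 (2020), arXiv:2002.08953.
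\bibitem{Senge} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141.
\bibitem{PSW} A. Pelecanos, J. Spilecki and J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv:2510.07788.
\bibitem{Aaronson} S. Aaronson, Shadow tomography of quantum states, STOC 2018, arXiv:1711.01053.
\bibitem{BO} C. B\u{a}descu and R. O'Donnell, Improved quantum data analysis, STOC 2021, arXiv:2011.10908.
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Sublinear copies suffice for fidelity estimation with Pauli measurements, arXiv:2609.35547.
\bibitem{Bertoni} C. Bertoni et al., Shallow shadows: expectation estimation using low-depth random Clifford circuits, Phys. Rev. Lett. 133, 020602 (2024).
\bibitem{Ippoliti} M. Ippoliti, Classical shadows based on locally-entangled measurements, Quantum 8, 1293 (2024).
\bibitem{SHH} T. Schuster, J. Haferkamp and H.-Y. Huang, Random unitaries in extremely low depth, arXiv:2407.07754.
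\bibitem{GPS} D. Grier, H. Pashayan and L. Schaeffer, Sample-optimal classical shadows for pure states, Quantum 8, 1373 (2024).
\bibitem{GLM} D. Grier, S. Liu and G. Mahajan, Improved classical shadows from local symmetries in the Schur basis, arXiv:2405.09525.
\bibitem{Svetlichnyy} P. Svetlichnyy, Optimal lower bound on the sample complexity of coherent classical shadows for mixed states, arXiv:2610.18031.
\bibitem{JHL} F. G. Jeronimo, Q. Huang and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.
\bibitem{HKP21} H.-Y. Huang, R. Kueng and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. 126, 190505 (2021).
\bibitem{KGKB} R. King, D. Gosset, R. Kothari and R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211.
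\bibitem{CGY} S. Chen, W. Gong and Q. Ye, Optimal tradeoffs for estimating Pauli observables, FOCS 2024.
\bibitem{HPS} H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.
\bibitem{CaoBai} Y. Cao and G. Bai, Sharp transitions of copy complexity in local certification of typical pure states, arXiv:2611.34742.
\bibitem{ER} P. Erd\H{o}s and R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35, 85 (1960).
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194, 795 (2021).
\bibitem{KZ} A. Kupavskii and D. Zakharov, Spread approximations for forbidden intersections problems, Adv. Math. 445, 109653 (2024).
\bibitem{BMS} J. Balogh, R. Morris and W. Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. 28, 669 (2015).
\bibitem{ST} D. Saxton and A. Thomason, Hypergraph containers, Invent. Math. 201, 925 (2015).
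\bibitem{LVV} Z. Landau, U. Vazirani and T. Vidick, A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians, Nat. Phys. 11, 566 (2015).
\bibitem{ALVV} I. Arad, Z. Landau, U. Vazirani and T. Vidick, Rigorous RG algorithms and area laws for low energy eigenstates in 1D, Commun. Math. Phys. 356, 65 (2017).
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari, Improved algorithms for linear stochastic bandits, NIPS 2011.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley (2006).
\end{thebibliography}

\end{document}
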